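# Conservation laws and the cost of precision in selective assembly with three or more part types

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how much stock and over-ordering a selective assembly system needs as its tolerance $\varepsilon$ tends to zero. A product has $I\ge3$ parts with random scalar characteristics and must meet $k\le I-2$ smooth, nondegenerate specifications. The supply densities are bounded above and below on compact ranges. The supply is also balanced: in the fluid limit it can be matched exactly, using all conforming combinations. The answer depends on whether the design has a *conservation law*, that is, functions of the individual parts, not all constant, that sum to zero on every exactly conforming product. Over all reordering and matching policies with scrap rate at most $\theta\le1/2$, the minimal average stock has order $\varepsilon^{-k/(I-1)}$ if there is no such law, and order $\varepsilon^{-k/(I-1)}+1/(\varepsilon+\theta)$ otherwise. For a single order with expected output $q$ and $q^{-(I-1)/(2k)}\ll\varepsilon\ll q^{-1/2}$, the minimal cost overage is $(\kappa+o(1))\sqrt q$. The explicit constant $\kappa$ does not depend on the tolerance, and it vanishes exactly when there is no law. Finally, with $N$ parts of each type, assembly without any surplus needs an expected tolerance of order $N^{-1/2}$ if there is a law, and only $O(N^{-1}\log N)$ otherwise.

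**KEYWORDS** Cost minimization; dynamic matching; selective assembly; web geometry

## 1. Introduction

Selective assembly obtains precise products from imprecise parts by measuring the parts and choosing which ones go together. Its price is mismatch, since some parts find no partners and must be stored or scrapped. Weber (2025) studies the cheapest order that delivers an expected output $q$ when two part types are sorted into $M$ corresponding classes. For equally likely classes and large $q$, he finds an excess of about $\sqrt{(M-1)q/\pi}$ parts per type, where $M$ is inversely proportional to the tolerance $\varepsilon$. He leaves two questions open: a precise treatment of more than two part types, and reordering when unmatched parts are carried over. This article addresses both for designs with at least two more part types than specifications.

In a ball bearing, the clearance is a linear combination of three diameters. An unusual outer ring can therefore be offset by many combinations of inner ring and balls. Yet the total clearance of a batch does not depend on how its parts are grouped, so an unlucky total must end up in the leftovers. The frequency of a damped oscillator also depends on three parts, but it obeys no identity of this kind. We show that, for small tolerances, such identities are the only obstacle to matching beyond the need to hold enough parts for conforming combinations to exist.

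For illustration, take three part types, one nondegenerate specification, and a balanced supply, as defined in Section 2.1. Scrap-free production then needs an average stock of order $1/\varepsilon$ if the specification is additive after a change of measurement scales, and of order $1/\sqrt\varepsilon$ otherwise (Theorem 1). For a single order, the leading term of the cost overage is the same for all tolerances with $1/q\ll\varepsilon\ll1/\sqrt q$ (Theorem 2). Additivity also decides whether an entire batch can be used at a tolerance much finer than the inverse square root of its size (Theorem 3).

### 1.1. Literature

Mismatch has been a concern since Mansoor (1961). For two part types, Mease *et al.* (2004) and Weber (2021) design the classes, while Weber (2022, 2025) optimizes the order. For several part types, Tan and Wu (2012) formulate the matching of a given batch as a multi-index assignment problem, and Rezaei Aderiani *et al.* (2018) give a numerical method that leaves no surplus. Our concern is how the best attainable performance scales with the tolerance. The multi-type extension sketched by Weber (2025) takes all parts from one common class. It corresponds to $I-1$ specifications and, like the two-part problem, lies outside our assumptions.

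With a fixed finite set of classes, the role of conserved quantities is well understood. Courcoubetis and Weber (1990) show that waste in stochastic bin packing is bounded, of square-root order, or linear, according to the position of the arrival rates relative to a cone. Gurvich and Ward (2014) control matching queues through an imbalance process, of which our "charge" is an analogue. Nguyen and Bušić (2026) characterize stability on a finite hypergraph. Here the number of classes grows without bound, and an efficient stock may leave almost all of them empty. For two-sided matching on an interval, Kanoria (2021) shows that match distance is inversely proportional to stock, up to logarithmic factors; see also Kanoria (2026). Anderson *et al.* (2017) find pool sizes analogous to our $\varepsilon^{-k/(I-1)}$ in barter markets with independent compatibilities. We know of no earlier tight stock bounds for multi-part matching under smooth specifications.

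In geometry, our conservation laws are the abelian relations of a web (Blaschke and Bol, 1938). The distinction between additive and nonadditive surfaces also underlies the theorem of Elekes and Szabó (2012). Our balance condition is a strict, nonlinear form of joint mixability (Wang and Wang, 2016). The proofs borrow three tools: compactness of conditional expectations, as in Breiman and Friedman (1985); the edge-coloring theorem of Pippenger and Spencer (1989); and iterated rounding, as in Karmarkar and Karp (1982) and Eisenbrand *et al.* (2013).

## 2. Model

### 2.1. Parts, kits, and matching classes

A part of type $i\in\{1,\dots,I\}$, where $I\ge3$, has a characteristic in a compact interval $\mathcal S_i$. Newly purchased ("fresh") parts are independent, and their law $\mu_i$ has a density bounded above and away from zero. A *kit* consists of one part of each type, with characteristics $s\in\mathcal S=\prod_i\mathcal S_i$. It is *admissible* if $|f(s)|\le\varepsilon$. Here $f$ is smooth near $\mathcal S$ and takes values in $\mathbb R^k$, with $1\le k\le I-2$. The exactly conforming kits form the set
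$$\Sigma=\{s\in\mathcal S:f(s)=0\},$$
of dimension $d=I-k\ge2$. The following assumptions are in force throughout.

**(A1) Nondegeneracy.** Every $k\times k$ minor of the Jacobian of $f$ is nonzero on $\Sigma$, and $\operatorname{dist}(s,\Sigma)\le C|f(s)|$ on $\mathcal S$.

**(A2) Usability.** For every $i$ and $v\in\mathcal S_i$, some $s\in\Sigma$ has $s_i=v$ and all its other coordinates in the interiors of their intervals.

**(A3) Balance.** Some probability measure $\Pi$ with marginals $\mu_1,\dots,\mu_I$ has support $\Sigma$ and a bounded, almost everywhere positive density with respect to surface measure on $\Sigma$.

For $k=1$, (A1) holds whenever $\Sigma\neq\emptyset$ and no partial derivative of $f$ vanishes on $\mathcal S$. Assumption (A3) plays the role of equal class probabilities in the two-part problem. Section 4 gives examples.

The letter $C$ denotes constants that depend only on the design, the supply, and the prices. Their value may change from line to line, and further dependence is shown by a subscript. We write $\asymp$ for equality up to such constant factors.

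We divide each $\mathcal S_i$ into $M$ equally likely intervals, called *classes*. Classes of different types count as different. Except in the proof of Theorem 3, $M\asymp1/\varepsilon$ is large enough that every box of classes meeting $\Sigma$ contains only admissible kits.

### 2.2. Conservation laws

Let $\mathcal X$ be the disjoint union of the $\mathcal S_i$, with the measure $\mu=\sum_i\mu_i$. Call $\phi=(\phi_1,\dots,\phi_I)\in L^2(\mu)$ an *invariant* if
$$\phi_1(s_1)+\dots+\phi_I(s_I)=0\qquad\text{for $\Pi$-almost every }s.\tag{1}$$
Constants that sum to zero form an $(I-1)$-dimensional space of invariants. A *conservation law* is an invariant with $\int\phi_i\,d\mu_i=0$ for every $i$. Each invariant is the orthogonal sum of a constant invariant and a conservation law. The dimension $r$ of the space of conservation laws is the *rank* of the design.

**Lemma 1 (Rank).** *(i) The rank is finite. Every invariant has a smooth version, which satisfies $|\sum_i\phi_i(s_i)|\le C_\phi|f(s)|$ on $\mathcal S$.*

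*(ii) If $k=1$, then $r\le1$. For a nonzero conservation law, no $\phi_i'$ has a zero, and*
$$\frac{\partial_if(s)}{\partial_jf(s)}=\frac{\phi_i'(s_i)}{\phi_j'(s_j)},\qquad s\in\Sigma.\tag{2}$$

The rank thus depends only on $\Sigma$. A single specification has rank one exactly when strictly monotone smooth changes of scale carry $\Sigma$ into the hyperplane $\sum_is_i=0$.

### 2.3. Charge

Let $\varphi:\mathcal X\to\mathbb R^r$ list an orthonormal basis of the conservation laws. Let $\chi:\mathcal X\to\mathbb R^{r+I-1}$ extend it to an orthonormal basis of the invariants. Then $\int\chi\,d\mu=0$ and $\int\chi\chi^\top d\mu=\mathrm{Id}$.

We identify a set of parts with its counting measure, write $|\rho|$ for the mass of a measure $\rho\ge0$, and call $\chi(\rho)=\int\chi\,d\rho$ its *charge*. The last $I-1$ coordinates of the charge record the differences between the numbers of parts of the various types. By Lemma 1,
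$$|\chi(e)|\le C\varepsilon\qquad\text{for every admissible kit }e.\tag{3}$$
The least mass that can carry a charge $w$ is
$$\Gamma(w)=\min\{|\rho|:\rho\ge0,\ \chi(\rho)=w\}.$$
The measure $\rho_w=(w\cdot\chi+|w|\sup|\chi|)\,\mu$ has charge $w$ and satisfies $0\le\rho_w\le C|w|\mu$. Hence $\Gamma$ is finite, sublinear, and Lipschitz. Every set $L$ of parts satisfies $|L|\ge\Gamma(\chi(L))$.

**Lemma 2 (Flexibility).** *There is $\delta_0\in(0,1/2]$ with the following property. If a signed measure $\lambda$ satisfies $-\delta_0\mu\le\lambda\le\delta_0\mu$ and $\chi(\lambda)=0$, then some measure $\Pi'$ with $\Pi/2\le\Pi'\le2\Pi$ has marginals $\mu+\lambda$.*

In the fluid limit, any small disturbance of zero charge can therefore be absorbed. In particular, if $r=0$, every supply whose densities are uniformly close to balanced ones is itself balanced.

## 3. Minimum-cost selective matching

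### 3.1. Problem statement

In *continuing production*, the firm starts with no stock. At each step it buys and measures one part of a type of its choice. It may then assemble admissible kits and scrap parts. Decisions may be randomized and may depend on the whole past; a batch order is a run of consecutive purchases. Let $X_t$ be the number of parts in stock after step $t$, and $R_t$ the number scrapped so far. The minimal average stock at scrap rate $\theta$ is
$$B(\varepsilon,\theta)=\inf\Big\{\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb EX_t\ :\ \limsup_{T\to\infty}\frac{\mathbb ER_T}{T}\le\theta\Big\},\tag{$*$}$$
where the infimum is over all policies.

In the *single-order problem*, the firm buys $x_i$ parts of type $i$ at unit price $c_i>0$. Let $F_\varepsilon(\mathbf x)$ be the expected maximal number of disjoint admissible kits. Following Weber (2025), the minimal cost is
$$\mathcal C_\varepsilon(q)=\min\{\mathbf c\cdot\mathbf x:\mathbf x\in\mathbb N^I,\ F_\varepsilon(\mathbf x)\ge q\}.\tag{$**$}$$
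With $\bar c=\sum_ic_i$, the *cost overage* is $\mathcal C_\varepsilon(q)-\bar cq\ge0$.

### 3.2. Rolling assembly

The main step is to shrink the stock to almost the least size that its charge permits. Batches of order $\varepsilon^{-k/(I-1)}$ suffice for this, although they are much smaller than the number of classes.

**Lemma 3 (One round).** *For every $\eta\in(0,1]$ there is $\delta\in(0,1)$, and for every $\zeta\in(0,1)$ there is then $K$, such that the following holds for all $n\ge KM^{k/(I-1)}$. Let $J$ be a set of at most $\delta n$ parts, no two in the same class. Then $J$ and $n$ fresh parts of each type can be assembled so that each part of $J$ is used with probability at least $1/2$, and the expected number of unused parts is at most*
$$\Gamma(\chi(J))+\eta|J|+\zeta n.$$

The restriction to distinct classes matters, because parts of one class compete for the same few completions. A policy must therefore also keep the stock from clustering.

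The *rolling scheme* uses $n=\lceil KM^{k/(I-1)}\rceil$. Suppose that the stock is $L$, with $L(m)$ parts in class $m$. Put $\ell=\max\{|L|,\delta n\}$ and $p=\delta n/\ell$. Call a class *heavy* if $pL(m)>1$; there are fewer than $\delta n$ such classes. A round has three stages.

1. Select each class independently with probability $\min\{1,pL(m)\}$, and draw a uniformly random part from each selected class.
2. If more than $\delta n$ parts were drawn, return parts of non-heavy classes until $\lfloor\delta n\rfloor$ remain. Call the resulting set $J$.
3. Buy $n$ parts of each type, assemble them with $J$ as in Lemma 3, and stock all unused parts.

**Lemma 4 (Compression).** *For every $\eta\in(0,1]$, the parameters $\delta,\zeta,K$ can be chosen independently of $\varepsilon$ so that the following holds for all sufficiently small $\varepsilon$. If the initial stock $L_0$ consists of given numbers of fresh parts, then the stocks $L_t$ after $t$ rounds satisfy*
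$$\sum_{t<T}\mathbb E|L_t|\le(1+\eta)\sum_{t<T}\mathbb E\,\Gamma(\chi(L_t))+C_\eta\Big(nT+\frac{|L_0|^2}{n}\Big),\qquad T\ge1.\tag{4}$$
*The bound persists if each round also puts up to $\zeta n$ extra parts of each type directly into stock. Given the past, these must be drawn independently from densities bounded by a fixed constant.*

This reduces the control of $IM$ inventories to the control of the charge, whose dimension does not depend on $\varepsilon$.

### 3.3. Minimal stock

**Theorem 1.** *Assume (A1)–(A3) and $1\le k\le I-2$. Uniformly over sufficiently small $\varepsilon>0$ and all $\theta\in[0,1/2]$,*
$$B(\varepsilon,\theta)\asymp\begin{cases}\varepsilon^{-k/(I-1)},&r=0,\\[4pt]\varepsilon^{-k/(I-1)}+\dfrac1{\varepsilon+\theta},&r\ge1.\end{cases}$$

The first term is the number of random parts among which a typical part begins to have an admissible completion. Without a conservation law, a constant multiple of this stock supports production with no scrap at all. Discarding as much as half of the supply saves at most a constant factor. With a conservation law, the charge of the stock performs a random walk. Only tolerance and scrap can push it back, and this produces the second term.

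**Remark 1 (Holding cost).** Suppose that scrapping a part costs $1$ and holding it for one step costs $h\le1$. By Theorem 1,
$$\inf_{\theta\le1/2}\{\theta+hB(\varepsilon,\theta)\}\asymp h\,\varepsilon^{-k/(I-1)}+\mathbf 1_{\{r\ge1\}}\min\{\sqrt h,\ h/\varepsilon\}.$$
The policies in the proof order equal batches of all types. Adaptive order quantities can thus improve only the constant.

### 3.4. Optimal order

Let $\mathcal K_i$ be the convex hull of $\varphi(\mathcal S_i)$, and let $Z$ be standard normal in $\mathbb R^r$. For $z\in\mathbb R^I$ and $w\in\mathbb R^r$, define
$$y(z,w)=\max\Big\{y\le\min_iz_i:\ w\in\sum_i(z_i-y)\mathcal K_i\Big\},\qquad\kappa=\min\{\mathbf c\cdot z:\mathbb E\,y(z,Z)\ge0\}.\tag{5}$$

**Theorem 2.** *Assume (A1)–(A3) and $1\le k\le I-2$.*

*(i) If $q\to\infty$ with $\varepsilon\sqrt q\to0$ and $\varepsilon^{k/(I-1)}\sqrt q\to\infty$, then*
$$\mathcal C_\varepsilon(q)=\bar cq+\kappa\sqrt q+o(\sqrt q).$$
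*This cost is attained by feasible orders $x_i=q+(z_i^*+o(1))\sqrt q$, where $z^*$ is any minimizer in (5). Moreover, $\kappa>0$ if and only if $r\ge1$.*

*(ii) If $r=0$, then $\mathcal C_\varepsilon(q)\le\bar cq+C\varepsilon^{-k/(I-1)}$ for all $q$ and all sufficiently small $\varepsilon$.*

Within the range in (i), additional precision is free up to $o(\sqrt q)$. In contrast, the two-part overage of Weber (2025) grows like $\sqrt{q/\varepsilon}$ as long as $q\varepsilon$ is large.

**Example 1 (Buffer components).** Let $r=1$ and $\mathcal K_i=[-\alpha_i,\alpha_i]$, with $\alpha_i>0$ and $\bar\alpha=\sum_i\alpha_i$. Write $z_i=z_0+u_i$ with $\min_iu_i=0$, and put $b=\sum_i\alpha_iu_i$. Then $y(z,w)=z_0-(|w|-b)^+/\bar\alpha$. The cheapest way to provide $b$ is to buy a type that attains $\gamma=\min_ic_i/\alpha_i$. Minimizing $\gamma b+(\bar c/\bar\alpha)\,\mathbb E(|Z|-b)^+$ over $b\ge0$ gives
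$$\kappa=\frac{\bar c}{\bar\alpha}\sqrt{\frac2\pi}\;e^{-b^2/2},\qquad\text{where}\quad\mathbb P(|Z|>b)=\frac{\gamma\bar\alpha}{\bar c}.\tag{6}$$
The right buffer component is the one with the lowest price per unit of charge that it can carry.

### 3.5. Assembly without surplus

Let $\varepsilon_N$ be the least tolerance at which $N$ fresh parts of each type can be grouped into $N$ admissible kits.

**Theorem 3.** *Assume (A1)–(A3) and $1\le k\le I-2$, and let $N$ be large. If $r\ge1$, then $\mathbb E\varepsilon_N\asymp N^{-1/2}$. If $r=0$, then $\varepsilon_N\le CN^{-1}\log N$ with probability at least $1-N^{-2}$.*

Since $f$ is bounded, the second estimate also holds in expectation. For $r=0$, large integer $q$, and $\varepsilon\ge Cq^{-1}\log q$, it shows that one spare part of each type makes an order feasible in $(**)$.

## 4. Application

### 4.1. Ball bearing

Suppose that the outer ring, the inner ring, and the ball set contribute equally to the spread of the clearance. After centering and scaling, $f(s)=s_1+s_2+s_3$ on $[-1,1]^3$. Assumptions (A1) and (A2) are immediate.

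For uniform supplies, (A3) holds with the Gerow–Robson density $\frac12\max_i|s_i|$ in the coordinates $(s_1,s_2)$; see Bubenik and Holbrook (2007). Indeed, for $s_1=u\ge0$, integration over $s_2\in[-1,1-u]$ gives $\frac12(u^2+1-u^2)=\frac12$.

Assumption (A3) also holds for a common centered, truncated normal law. Such a law is a mixture of uniform laws on $[-t,t]$, with an atom at $t=1$ and a mixing density $O(t^2)$. The corresponding mixture of the densities $\max_i|s_i|/(2t^3)$ on $\{\max_i|s_i|\le t\}$ is bounded and almost everywhere positive.

The rank is one, so $B(\varepsilon,\theta)\asymp\varepsilon^{-1/2}+1/(\varepsilon+\theta)$. A scrap rate of only $\sqrt\varepsilon$ thus reduces the required stock from order $1/\varepsilon$ to order $1/\sqrt\varepsilon$.

For uniform supplies, $\varphi_i(u)=u$ and $\alpha_i=1$. With prices $(10,10,1)$, formula (6) gives $b\approx1.47$ and $\kappa\approx1.91$. Ordering equal quantities would raise the coefficient to $7\sqrt{2/\pi}\approx5.59$.

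### 4.2. Damped oscillator

With stiffness $s_1$, inertia $s_2$, damping $s_3$, and target angular frequency $\omega_0$, the specification is
$$f(s)=\frac{s_1}{s_2}-\frac{s_3^2}{4s_2^2}-\omega_0^2.$$
Take a small box centered at a conforming point with $0<s_3<2\omega_0s_2$, with half-widths inversely proportional to $|\partial_if|$ at that point. Then (A1) and (A2) hold, and (A3) holds for the marginals of normalized surface measure. On $\Sigma$,
$$\frac{\partial_2f}{\partial_3f}=\frac{4\omega_0^2s_2^2-s_3^2}{2s_2s_3}.$$
The logarithm of this ratio has a nonzero mixed derivative in $(s_2,s_3)$. Hence (2) cannot hold, and $r=0$. By Lemma 2, all uniformly nearby supplies are balanced as well. For each of them, a stock of order $1/\sqrt\varepsilon$ supports scrap-free production.

## 5. Conclusion

For nondegenerate designs with a balanced supply and $k\le I-2$, mismatch has two sources. One is the scarcity of admissible combinations in a small stock. The other is a finite-dimensional charge that assembly almost conserves. Together they determine the order of the minimal stock, and the charge alone determines the coefficient $\kappa$ of the cost overage.

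The results are asymptotic. Their constants are not optimized and are not uniform over designs, so a nearly additive design may show its advantage only at very tight tolerances. We do not claim that the lower end of the tolerance range in Theorem 2(i), or the upper bounds for $r=0$ in Theorems 2(ii) and 3, are best possible. Unbalanced supplies and vector-valued characteristics also remain to be treated.

## Appendix: Proofs

By (A1), the implicit function theorem, and compactness, finitely many patches of $\{f=0\}$ cover $\Sigma$, and on each of them any $d$ coordinates form a smooth bi-Lipschitz chart. Classes have width $\asymp1/M$. We use four consequences.

**(G1)** Under $\Pi$, any $d$ coordinates have a bounded joint density.

**(G2)** The classes of $d$ coordinates of a point of $\Sigma$ leave at most $C$ possibilities for the classes of the others.

**(G3)** A kit of fresh parts is admissible with probability at most $C\varepsilon^k$.

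**(G4)** For each $v\in\mathcal S_i$ there is a probability measure $\Pi^v$ on $\Sigma\cap\{s_i=v\}$ under which any $d-1$ other coordinates have a joint density at most $C$.

For (G4), take the point that (A2) provides for $v_0$, and a chart $(v,\xi)$ around it, where $\xi$ consists of $d-1$ other coordinates. Give $\xi$ a fixed smooth density with small support. For $v\in\mathcal S_i$ near $v_0$, the resulting point lies in $\Sigma$. Changing charts shows that any $d-1$ other coordinates have a smooth density that depends smoothly on $v$. Finitely many such neighborhoods cover $\mathcal S_i$.

We also use the theorem of Pippenger and Spencer (1989), in the maximum-degree form given by Kahn (1996).

**Edge-coloring theorem.** *For every $I$ and $\sigma>0$ there are $\alpha>0$ and $\Delta_0$ with the following property. If $\Delta\ge\Delta_0$, and in an $I$-uniform hypergraph each vertex lies in at most $\Delta$ edges and each pair of vertices in at most $\alpha\Delta$ edges, then the edges can be partitioned into at most $(1+\sigma)\Delta$ matchings.*

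Repeated edges are allowed, as one sees by adding a private vertex to each edge and using the theorem for $I+1$.

**Proof of Lemma 1.** (i) Define an operator on $L^2(\mu)$ by
$$(\mathsf A\phi)_i(v)=\mathbb E_\Pi\Big[\sum_j\phi_j(s_j)\,\Big|\,s_i=v\Big].$$
Since $d\ge2$, (G1) shows that $\mathsf A=\mathrm{Id}+\mathsf Q$, where $\mathsf Q$ has a bounded symmetric kernel and is therefore compact. Moreover, $\langle\phi,\mathsf A\phi\rangle=\mathbb E_\Pi(\sum_j\phi_j(s_j))^2$. The invariants thus form the null space of $\mathsf A$, which is finite-dimensional.

By (A3), identity (1) holds almost everywhere for surface measure. In a chart used for (G4), Fubini's theorem gives, for almost every $v$,
$$\phi_i(v)=-\sum_{j\ne i}\int\phi_j(u)\,g_j(v,u)\,du,$$
where $g_j(v,\cdot)$ is the density of $s_j$ under $\Pi^v$. The right side is smooth in $v$, so $\phi$ has a smooth version. For this version, $\sum_i\phi_i(s_i)$ is Lipschitz and vanishes on the support $\Sigma$ of $\Pi$. The bound now follows from (A1).

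(ii) Differentiating along $\Sigma$ gives $\phi_i'(s_i)\,\partial_jf(s)=\phi_j'(s_j)\,\partial_if(s)$ at the points of $\Sigma$ interior to $\mathcal S$. These points have full $\Pi$-measure, so the identity extends to $\Sigma$. At each point of $\Sigma$, therefore, either all $\phi_i'(s_i)$ vanish or none does.

Suppose that a conservation law has $\phi_i'(v)=0$. Take the point $s$ from (A2), and two other types $j$ and $l$. Then $\phi_j'(s_j)=0$. We can vary $s_i$ near $v$ and stay on $\Sigma$ by adjusting $s_l$ alone, so $\phi_i'$ vanishes near $v$. Its zero set is open and closed, and hence $\phi_i'\equiv0$. By (A2) all the other derivatives vanish too, so $\phi=0$. Thus $\phi\mapsto\phi_i'(v)$ is injective on conservation laws, which proves the claims. □

**Proof of Lemma 2.** The density $u=d\lambda/d\mu$ is orthogonal to the null space of $\mathsf A$. By the Fredholm alternative, $\mathsf A\phi=u$ has a solution with $\|\phi\|_2\le C\|u\|_2$. Since $\phi=u-\mathsf Q\phi$, we get $\|\phi\|_\infty\le C\delta_0$. For small $\delta_0$, the measure $\Pi'=(1+\sum_i\phi_i(s_i))\,\Pi$ has the required properties. □

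**Proof of Lemma 3.** *Step 1: A fluid plan.* Take a measure that attains $\Gamma(\chi(J))$; its mass is at most $|J|$. Partition $\mathcal X$ into short intervals, depending only on $\eta$, and redistribute the mass in each interval in proportion to $\mu$. Since $\chi$ is uniformly continuous, the resulting error $w$ in the charge is an arbitrarily small multiple of $|J|$. Correcting it by adding $\rho_w$ gives a measure $\rho$ with
$$0\le\rho\le C_\eta|J|\mu,\qquad\chi(\rho)=\chi(J),\qquad|\rho|\le\Gamma(\chi(J))+\eta|J|.$$
Let $\nu$ be the sum, over $v\in J$, of the marginals of $\Pi^v$ on the other $I-1$ types. Then $\nu\le C|J|\mu$ by (G4), and $\chi(\nu)=-\chi(J)$ by Lemma 1. For $\delta$ small in terms of $\eta$, Lemma 2 gives $\Pi'\le2\Pi$ with marginals $\mu-(\nu+\rho)/n$.

*Step 2: Weights.* For a set $A$ of fresh parts of distinct types, let $[A]\subseteq\mathcal S$ be the set of points whose corresponding coordinates lie in the classes of these parts. Give a kit $e$ the weight
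$$x_e=\begin{cases}n(M/n)^I\,\Pi'[e],&\text{if all its parts are fresh},\\(M/n)^{I-1}\,\Pi^v[e\setminus v],&\text{if }e\cap J=\{v\},\\0,&\text{otherwise}.\end{cases}$$
Kits of positive weight are admissible. Let $\Lambda_u=\sum_{e\ni u}x_e$ be the *load* of a part $u$. For $u\in J$, its mean is $1$. For a fresh part known to lie in class $m$, its mean is $M(\mu-\rho/n)(m)\le1$. Summing over all parts gives
$$I\sum_e\mathbb Ex_e=In+|J|-|\rho|.\tag{7}$$

*Step 3: Overlaps.* Put $\beta_j=n^{1-j}M^{(j-d)^+}$. For $2\le j\le I$ we have $(j-d)^+\le(j-1)k/(I-1)$, so $\beta_j\le1/K$ when $K\ge1$.

Fix a kit $e$ with at most one part from $J$, and condition on its classes. Let $A\subseteq e$ have $j\ge2$ elements. We bound the expected total weight of the kits $e'$ with $e'\cap e=A$.

- Entirely fresh kits contribute at most $n(M/n)^j\,\Pi'[A]\le C\beta_j$, by (G1).
- If $A$ contains $v\in J$, the contribution is at most $(M/n)^{j-1}\,\Pi^v[A\setminus v]\le C\beta_j$, by (G4).
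- If $A$ is fresh and $j<I$, kits with a part from $J$ contribute at most $(M/n)^j\sum_v\Pi^v[A]$, where $v$ ranges over the parts of $J$ whose type is absent from $A$. For $j<d$ this is at most $C\beta_j$, because $|J|\le n$. For $j\ge d$, at most $C$ terms are nonzero, by (G2) and because the parts of $J$ lie in distinct classes. Each term is at most $CM^{1-d}$, so the contribution is at most $C\beta_{j+1}$.

Let $O_e$ be the total weight of the kits that share at least two parts with $e$, including $e$ itself. We have shown that
$$\mathbb E[O_e\mid\text{classes of }e]\le C/K.\tag{8}$$

Given the class of $u$, two kits that meet only in $u$ have independent weights. The conditional variance of $\Lambda_u$ is therefore at most the conditional mean of $\sum_{e\ni u}x_eO_e$. By (8), this is at most $C/K$.

For $u\in e$, let $\Lambda'_u\le\Lambda_u$ be the weight of the kits that meet $e$ exactly in $u$. It does not depend on the classes of the other fresh parts of $e$, and $\Lambda_u\le\Lambda_u'+O_e$. Given $\alpha\in(0,1)$, call $e$ *good* if $O_e\le\alpha$ and all its parts have load at most $1+2\alpha$. The inequalities of Markov and Chebyshev give
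$$\mathbb P(e\text{ is not good}\mid\text{classes of }e)\le C/(K\alpha^2).\tag{9}$$

*Step 4: Rounding.* Let $\sigma=\zeta/(5(I+1))$, and take $\alpha\le\sigma$ from the edge-coloring theorem. Choose $K$ so that the right side of (9) is at most $\sigma$.

For a given realization, take $\lfloor N_0x_e\rfloor$ copies of each good kit. Here $N_0\ge\Delta_0$ is so large that $\lfloor N_0x_e\rfloor\ge(1-\sigma)N_0x_e$ for all $e$. Each part lies in at most $(1+2\alpha)N_0$ copies, and each pair of parts in at most $\alpha N_0$. Partition the copies into matchings by the theorem, and assemble a uniformly random one. Each good kit is assembled with probability at least $(1-4\sigma)x_e$.

Since $x_e$ depends only on the classes of $e$, (9) shows that the unconditional probability is at least $(1-5\sigma)\mathbb Ex_e$. Each part of $J$ is thus used with probability at least $1-5\sigma\ge1/2$. By (7), the expected number of unused parts is at most $|\rho|+5\sigma(I+1)n=|\rho|+\zeta n$. □

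**Proof of Lemma 4.** Take $\delta$ from Lemma 3 for $\eta_1=\eta^2/16$. Condition on the past at the start of a round, and write $\Delta$ for increments over that round. Put
$$U=|L|-\Gamma(\chi(L))\in[0,\ell],\qquad P=\sum_m\binom{L(m)}2,$$
and let $H$ be the number of parts in heavy classes.

The set drawn in stage 1 has mean measure $p\widetilde L$, where $\widetilde L\le L$ and $|L|-|\widetilde L|\le H$. Its size and its charge are sums of independent terms with total variance at most $Cn$. Its mean size is at most $\delta n$, so stage 2 returns at most $C\sqrt n$ parts in expectation. Since $\Gamma$ is positively homogeneous and Lipschitz,
$$\mathbb E\big[|J|-\Gamma(\chi(J))\big]\ge pU-CpH-C\sqrt n.$$
The fresh batch has mean charge zero. Together with (3), this gives $\mathbb E|\Delta\chi(L)|\le C(\sqrt n+\zeta n+\varepsilon n)$, allowing for the extra parts.

Choose $\zeta$ small compared with $\eta_1\delta$, then $K$ from Lemma 3, and then $\varepsilon$ small. Lemma 3 yields
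$$\mathbb E\Delta U\le-pU+CpH+2\eta_1\delta n.$$
As $|\Delta U|\le Cn$ and $U\le\ell$, it follows that
$$\frac{\mathbb E\Delta(U^2)}{2\delta n}\le-\frac{U^2}{\ell}+C_1H+2\eta_1\ell+C_\eta n.\tag{10}$$

Each heavy class has at least two parts and is represented in $J$. With probability at least $1/2$ it loses a part, and with it $L(m)-1\ge L(m)/2$ pairs. Every newly bought part falls into any given class with probability at most $C/M$. Hence
$$\mathbb E\Delta P\le-H/4+Cn(|L|+n)/M.\tag{11}$$

Because $k<I-1$, the ratio $n/M$ tends to zero with $\varepsilon$. Put $V=U^2/(2\delta n)+4C_1P$. Combining (10), (11), and $U^2/\ell\ge2\sqrt{\eta_1}\,U-\eta_1\ell$, we obtain for small $\varepsilon$
$$\mathbb E\Delta V\le-2\sqrt{\eta_1}\,U+4\eta_1|L|+C_\eta n.$$
For a fresh initial stock, $\mathbb EP_0\le|L_0|^2/M$, so $\mathbb EV_0\le C_\eta|L_0|^2/n$. Summing over rounds and using $V\ge0$ gives
$$\sum_{t<T}\mathbb EU_t\le\frac\eta2\sum_{t<T}\mathbb E|L_t|+C_\eta\Big(nT+\frac{|L_0|^2}n\Big).$$
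This implies (4), since $(1-\eta/2)^{-1}\le1+\eta$. □

**Proof of Theorem 1.** *Lower bounds.* Consider a policy with scrap rate at most $\theta$ and finite average stock $B$. Put $B'=B+1$ and $b=\lceil6IB'\rceil$. Along a sequence of horizons $T\to\infty$,
$$\mathbb EX_T\le B',\qquad\sum_{t\le T}\mathbb EX_t\le B'T,\qquad\mathbb ER_T\le(\theta+o(1))T.$$
For large $T$ in this sequence, at least $T/(3I)$ kits are assembled in expectation.

A kit whose first and last purchases are at least $b$ steps apart contributes at least $b$ to $\sum_tX_t$. In expectation, at least $T/(6I)$ kits therefore have all their purchases within $b$ consecutive steps. Draw in advance an independent part of every type for every step, and let the policy reveal the one it buys. These parts form at most $CTb^{I-1}$ kits within such windows. By (G3),
$$\frac{T}{6I}\le CTb^{I-1}\varepsilon^k.$$
Thus $B'\ge\varepsilon^{-k/(I-1)}/C$. In particular, $B\ge B'/2$ for small $\varepsilon$.

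Now let $r\ge1$. Take a conservation law with $\sup|\phi|\le1$ for which some component, say $\phi_1$, has variance $v_1>0$. Let $W_t$ be the sum of $\phi$ over the stock, so $|W_t|\le X_t$. Define $G$ by $G(0)=G'(0)=0$ and $G''=\mathbf 1_{[-2b,2b]}$. Then $G$ is convex and $2b$-Lipschitz.

A purchase adds a term of conditional mean zero to $W$, so it cannot reduce $\mathbb EG(W)$. A type-1 purchase made while $X_{t-1}\le b$ raises $G(W)$ by $v_1/2$ in conditional mean. The expected number of such purchases is at least $T/(3I)-B'T/b\ge T/(6I)$. An assembled kit reduces $G(W)$ by at most $Cb\varepsilon$, and a scrapped part by at most $2b$. Therefore
$$2bB'\ge\mathbb EG(W_T)\ge\frac{v_1T}{12I}-Cb(\varepsilon T+\mathbb ER_T).$$
Dividing by $T$ and passing to the limit gives $B'\ge1/(C(\varepsilon+\theta))$.

*Upper bounds.* Run the rolling scheme with $\eta=1$ from an empty stock, so that $n\asymp\varepsilon^{-k/(I-1)}$. Now $t$ counts rounds, and $W_t=\varphi(L_t)$. Each $L_t$ contains equally many parts of all types, so $\Gamma(\chi(L_t))\le C|W_t|$. Rounds have equal length, and during a round the stock exceeds its initial size by at most $2In$. By (4), the expected stock, averaged over $T$ rounds, is at most
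$$C\Big(n+\frac1T\sum_{t<T}\mathbb E|W_t|\Big).\tag{12}$$
This settles the case $r=0$. For $r\ge1$ we use two policies.

*(a) No scrap.* Run the scheme on *recorded* characteristics with tolerance $a^2\varepsilon$, where $a>0$ is a small constant. Regular purchases are recorded truthfully. Fix a smooth $\psi\ge0$ on $\mathcal X$ that vanishes exactly at the endpoints of the intervals. In round $t$, put $\omega=W_t/|W_t|$, or any unit vector if $W_t=0$. Buy $\lfloor\zeta n\rfloor$ extra parts of each type for the stock, and record a true value $u$ as
$$\hat u=u-a\varepsilon\,\psi(u)\,\omega\cdot\varphi'(u).$$
For small $a$, this map is a diffeomorphism of each $\mathcal S_i$ with derivative at least $1/2$. The recorded densities are bounded, so Lemma 4 applies. The true error of an assembled kit is at most $a^2\varepsilon+Ca\varepsilon\le\varepsilon$.

Since $\omega\cdot\varphi$ is a nonzero conservation law, $\int\psi\,(\omega\cdot\varphi')^2\,d\mu$ is positive. By compactness, it is bounded below uniformly in $\omega$. Taylor's formula and (3) give, conditionally on the past,
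$$\mathbb E[\omega\cdot\Delta W]\le-\lfloor\zeta n\rfloor a\varepsilon/C+Cna^2\varepsilon.$$
Fix $a$ so small that the right side is at most $-n\varepsilon/C$. Also, $\mathbb E|\Delta W|^2\le C(n+n^2\varepsilon^2)\le Cn$. Hence
$$0\le\mathbb E|W_T|^2\le\sum_{t<T}\big(Cn-n\varepsilon\,\mathbb E|W_t|/C\big).$$
By (12), $B(\varepsilon,0)\le C(n+1/\varepsilon)$. This suffices when $\theta\le C_2\varepsilon$, for any fixed $C_2$.

*(b) Periodic scrap.* Let $\theta>C_2\varepsilon$. In the plain scheme, (3) gives $\mathbb E|W_t|\le C(\sqrt{nt}+\varepsilon nt)$. Put
$$T=\Big\lceil C_3\Big(\frac1\theta+\frac1{n\theta^2}\Big)\Big\rceil,\qquad Q=n+\sqrt{nT}+\varepsilon nT.$$
By (4), $\sum_{t<2T}\mathbb E|L_t|\le CTQ$. Some $t^*\in[T,2T)$ therefore has $\mathbb E|L_{t^*}|\le CQ$. Scrap the whole stock after every $t^*$ rounds and restart. The scrap rate is at most
$$\frac{CQ}{nT}=C\Big(\frac1T+\frac1{\sqrt{nT}}+\varepsilon\Big)\le\theta,$$
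provided that $C_2$ and $C_3$ are large. The average stock is at most $CQ\le C(n+1/\theta)$. □

**Proof of Theorem 2.** Let $\iota(z)$ denote the last $I-1$ coordinates of the charge of a measure with masses $z_i$ on the $\mathcal S_i$. A measure $\rho\ge0$ has these coordinates exactly when $\rho(\mathcal S_i)=z_i-y$ for some $y\le\min_iz_i$. For given $y$, the vector $\varphi(\rho)$ ranges over $\sum_i(z_i-y)\mathcal K_i$. Hence
$$\Gamma(w,\iota(z))=\sum_iz_i-I\,y(z,w).\tag{13}$$
The function $g(z)=\mathbb E\,y(z,Z)$ is thus continuous. It satisfies $g(z)\le\min_iz_i$ and $g(z+t\mathbf 1)=g(z)+t$, so the minimum in (5) is attained at some $z\ge0$. Since $y(0,0)=0$ and $y(0,w)<0$ for $w\ne0$, we have $\kappa=0$ exactly when $r=0$.

(i) Let $x_i=q+z_i\sqrt q$, with $z\ge0$ in a bounded set. Let $\Omega$ be the set of purchased parts, and $D$ the number left over by a maximum matching. We claim that, uniformly in $z$,
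$$\mathbb ED=\mathbb E\,\Gamma(\chi(\Omega))+o(\sqrt q).\tag{14}$$
By (3), $D\ge\Gamma(\chi(\Omega))-C\varepsilon q$. This gives the lower bound, because $\varepsilon q=o(\sqrt q)$.

For the upper bound, fix $\eta$ and take $n$ from Lemma 4, so that $n=o(\sqrt q)$. Put $N=\min_ix_i$, $T=\lfloor N/n\rfloor$, and $\tau=\lceil\sqrt\eta\,T\rceil$. Let $L_0$ consist of $x_i-N$ parts of each type $i$, so that $|L_0|\le C\sqrt q$. Form $T$ batches from the other parts, leaving fewer than $In$ aside. For $1\le t\le\tau$, run the scheme from $L_0$ on the first $T-t$ batches, and from an empty stock on the other $t$. Denoting the second stock by $L_t'$ and averaging over $t$, we obtain
$$\mathbb ED\le In+\frac1\tau\sum_{t=1}^\tau\big(\mathbb E|L_{T-t}|+\mathbb E|L'_t|\big).\tag{15}$$

We have $\mathbb E\,\Gamma(\chi(L_t))\le C\sqrt q$ for $t\le T$, and $|L_0|^2/n\le CT$. By (4), the nonnegative terms $\mathbb E[|L_t|-\Gamma(\chi(L_t))]$, for $t<T$, sum to at most $C\eta T\sqrt q+C_\eta nT$. Their average over the last $\tau$ indices is thus at most $C\sqrt{\eta q}+C_\eta n$. Next, for $t\le\tau$, both $\mathbb E|\chi(L_{T-t})-\chi(\Omega)|$ and $\mathbb E|\chi(L'_t)|$ are at most $C(\sqrt{n\tau}+\varepsilon q)$. Applying (4) also to $L'$, we find
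$$\mathbb ED\le\mathbb E\,\Gamma(\chi(\Omega))+C\eta^{1/4}\sqrt q+C_\eta n+C\varepsilon q.$$
Since $\eta$ is arbitrary, (14) follows.

By the central limit theorem, $\varphi(\Omega)/\sqrt q$ converges in law to $Z$, with bounded second moments. Since $IF_\varepsilon(\mathbf x)=\sum_ix_i-\mathbb ED$, (13) and (14) give
$$F_\varepsilon(\mathbf x)=q+g(z)\sqrt q+o(\sqrt q),$$
uniformly for bounded $z\ge0$. For every $\xi>0$, the order $x_i=\lceil q+(z_i^*+\xi)\sqrt q\rceil$ is therefore eventually feasible. Conversely, every feasible order has $x_i\ge q$. Optimal orders thus have bounded $z\ge0$, and their limit points satisfy $g(z)\ge0$. This proves (i).

(ii) Order $N$ parts of each type, and take $\eta=1$ and $\tau=T$. When $r=0$, all the stocks in (15) have charge zero, so (4) gives $\mathbb ED\le Cn$. For $N<n$, this bound is trivial. Hence $N=\lceil q+Cn\rceil$ is feasible. □

**Proof of Theorem 3.** Let $r\ge1$. The sum of a nonzero conservation law over all parts has expected absolute value at least $\sqrt N/C$, by the central limit theorem. By Lemma 1, its absolute value is at most $CN\varepsilon_N$. This gives the lower bound.

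For the upper bound, draw $N$ independent points from $\Pi$. For each type $i$, assign the $j$th smallest part to the point with the $j$th smallest $i$th coordinate. Both samples come from $\mu_i$, whose density is bounded below. By the Dvoretzky–Kiefer–Wolfowitz inequality, the largest displacement has expectation at most $C/\sqrt N$.

Now let $r=0$, and use $M=\lfloor N/(K\log N)\rfloor$ classes per type, with $K$ a large constant. By Chernoff's bound, with probability at least $1-N^{-2}$, all class counts lie between $(1-\delta_0)N/M$ and $(1+\delta_0)N/M$. Spread the empirical frequency of each class over that class in proportion to $\mu$. The resulting measure differs from $\mu$ by a measure of charge zero, because $r=0$. Lemma 2 thus yields numbers $y_{\mathbf m}\ge0$, indexed by the boxes $\mathbf m=(m_1,\dots,m_I)$ that meet $\Sigma$, whose marginal sums are exactly the class counts.

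We round these numbers in phases. Suppose that $j>4I$ of them are fractional. For each type $i$, list the fractional entries in order of $m_i$, and cut the list into $\lceil j/(2I)\rceil$ consecutive groups of size at most $2I$. Consider the polytope that fixes all group sums and keeps each entry between its floor and its ceiling, and move to one of its vertices. At most $j/2+I\le3j/4$ entries remain fractional, and the total is unchanged. Each cumulative sum $\sum_{m_i\le l}y_{\mathbf m}$ changes by at most $2I$, since it cuts at most one group.

After $O(\log N)$ phases, at most $4I$ fractional entries remain. Round them so that the total stays $N$. We obtain a list of $N$ boxes that meet $\Sigma$. Their cumulative class counts differ from those of the parts by at most $C\log N$, where $C$ depends only on $I$. For large $K$, this is less than the count of any class.

Finally, for each type $i$, assign the parts in increasing order to the boxes in order of $m_i$. Each part lies in the prescribed class or in an adjacent one. Every resulting kit is within $C/M$ of $\Sigma$, so $\varepsilon_N\le CN^{-1}\log N$. □
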